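# ESTIMATING THE FAILURE RATE FUNCTION AND THE NUMBER OF COMPONENTS FROM POOLED FAILURE TIMES

Claude

*Autonomous unpublished manuscript*

A system has $n$ independent, identical components, each replaced on failure. It is observed in equilibrium for a time $T$, and the record does not say which component failed. The life density is assumed to lie between two constant multiples of an exponential function. We show that the Fisher information for compactly supported perturbations that preserve the mean life is of order $T$, not $nT$. When $n,T\to\infty$, at any relative rate, the periodogram carries all of this information. For a twice differentiable failure rate we obtain uniform confidence bands on a finite interval and the minimax rate $(\log T/T)^{2/5}$, both uniformly in $n$. If $n$ is unknown, and the failure rate is nonconstant and converges exponentially fast, consistent estimation has its threshold at $T\asymp n$, and exact recovery of $n$ has its threshold at $T\asymp n^3$.

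## 1. Introduction and summary

Let $X_1,\dots,X_n$ be independent stationary renewal processes on $(0,T]$, regarded as counting measures. Their common life distribution $F$ has density $f$, mean $1/\nu$ and failure rate $r=f/\bar F$, where $\bar F=1-F$. Think of $X_i$ as the failure times in the $i$th socket of a system. Only the *pooled record* $N=X_1+\dots+X_n$ is observed. Our aim is to find how well $r$ can be estimated from $N$, with or without knowledge of $n$. Throughout we assume that, for some $A>1$ and $\gamma>0$,

(F1) $\quad A^{-1}e^{-\gamma x}\le f(x)\le Ae^{-\gamma x}$ for all $x\ge0$.

This holds if $r$ lies between two positive constants and $\int|r-\gamma|<\infty$. It excludes nonexponential Weibull laws.

For a complete sample of lifetimes, Sethuraman and Singpurwalla (1981) estimated $r$ by the reciprocals of the normalized gaps between failures. They likened this naive estimate to a periodogram, smoothed it accordingly, and obtained uniform confidence bands. The naive estimate cannot be applied to the pooled record, where calendar time is unrelated to age. For large $n$ the record is locally Poisson, whatever $F$ may be (Drenick, 1960). Its covariance, however, survives. Let $m$ be the renewal density and $\kappa=m-\nu$. Then $N$ has covariance density $n\nu\kappa(|t-s|)$, and the spectrum of the standardized record does not depend on $n$. We shall see that here the periodogram itself takes over the role of the naive estimate.

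Section 2 gives an expansion for an arbitrary statistic of $N$, with a constant that depends on neither $n$ nor $T$ (Theorem 2.1). In Section 3 we use it to show that the exact likelihood score is asymptotically Whittle's score, which is a linear function of the periodogram (Theorem 3.1).

In Section 4 we estimate $r$, derive the limit law of the global deviation, and construct confidence bands (Theorem 4.1). Labelled data would supply about $n\nu T$ lifetimes. Without labels, the best rate is that of a single socket, however large $n$ is (Theorem 4.2). When $n\to\infty$, the variance of the estimate attains the information bound.

Section 5 treats unknown $n$. The relative error in $n$, and the additional error in $r$, are of order $(n/T)^{1/2}$, and this order cannot be improved for $n\ll T\ll n^3$ (Theorems 5.1 and 5.2). In this range, more sockets make estimation harder.

Cox and Smith (1954) raised the problem of inferring the number of sources from a superposition. Second-order methods are described by Bartlett (1963) and Cox and Lewis (1966), and Brillinger (1976) studied window estimates of covariance densities. Lindner (2006) stressed that pooling preserves the spectrum. Zhang, Tian, Escobar and Meeker (2017) compute parametric likelihoods for fleets of systems. Li, Ye and Tang (2021) estimate $F$ nonparametrically by inverting the renewal equation at an empirical renewal function. We use the same inversion but start from the covariance, since in equilibrium the mean count determines only $\nu$. Information in other kinds of aggregated data is studied by Lawless and McLeish (1984) and Duval and Hoffmann (2011). The idea of combining a Poincaré inequality with a Fisher information bound, to show that projections of functions of a sum are nearly linear, is due to Johnson and Barron (2004); see also Johnson (2020). Section 2 carries that idea to higher order and to point processes on arbitrarily long intervals.

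## 2. Expansion of a statistic of the pooled record

Fix $K>0$. The letters $C$ and $c$ denote positive constants free of $n$ and $T$. Until Section 5 they depend on $F$ only through $A$. We write $\|\cdot\|$ for an $L^2$ norm, $*$ for convolution on $[0,\infty)$, $\delta_t$ for a unit mass at $t$, and $\delta=\delta_0$.

The first failure in a socket has density $f_0=\nu\bar F$, with failure rate $r_0$, say. By (F1), both $r$ and $r_0$ lie between constants $0<c_0<c_1$. We may therefore generate a socket $X$ from a unit Poisson process $\Xi$ on $(0,\infty)\times(0,c_1]$. An atom $(s,z)$ produces a failure at $s$ if $z\le\lambda_s$, where $\lambda_s=r_0(s)$ until the first failure and $\lambda_s=r(\text{age})$ afterwards.

Call an atom *forced* if $z\le c_0$. After a forced atom, $X$ does not depend on the earlier part of $\Xi$. Coupling a new socket with a stationary one in this way gives
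$$c_0\le m\le c_1,\qquad |\kappa(x)|\le c_1e^{-c_0x}.$$
The factorial moment density of $X$ of order $k$ is at most $c_1^k$.

The density of $X$ at a configuration $x=\{t_1<\dots<t_k\}$ is
$$p(x)=f_0(t_1)\prod_{i<k}f(t_{i+1}-t_i)\,\bar F(T-t_k),\qquad p(\emptyset)=\int_T^\infty f_0 .$$
Put $\pi_t(x)=p(x+\delta_t)/p(x)$. This ratio depends only on the nearest points of $x$ on either side of $t$, and (F1) gives $c\le\pi_t\le C$. From its definition,
$$E\sum_{t\in X}h(t,X-\delta_t)=\int_0^TE\,[h(t,X)\pi_t(X)]\,dt. \tag{2.1}$$
Define $D_t\phi(x)=\phi(x+\delta_t)-\phi(x)$.

**LEMMA 2.1.** *Let $|\phi(x)|$ be bounded by a polynomial in the number of points of $x$. Then*
$$\operatorname{Var}\phi(X)\le C\int_0^TE(D_t\phi(X))^2dt, \tag{2.2}$$
$$\int_0^T(ED_t\phi(X))^2dt\le C\operatorname{Var}\phi(X). \tag{2.3}$$
*Inequality (2.2) also holds for the sum of two independent sockets. It holds as well for a thinned socket, in which each point is retained independently with probability $\theta$, with $C$ free of $\theta$.*

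**PROOF.** Let $\mathcal G_t$ be the history of $\Xi$. For square integrable $G$ we have the identity (Last and Penrose, 2011)
$$\operatorname{Var}G(\Xi)=\iint E\big(E[G(\Xi+\delta_{(t,z)})-G(\Xi)\mid\mathcal G_{t-}]\big)^2dz\,dt .$$
Let $X^t$ be the socket obtained by adding a forced atom at $t$. Any atom added at $t$ either leaves $X$ unchanged or turns it into $X^t$. Hence $\operatorname{Var}\phi(X)\le c_1\int Eh_t^2\,dt$, where $h_t=E[\phi(X^t)-\phi(X)\mid\mathcal G_{t-}]$.

Let $\tau$ be the time of the first forced atom after $t$. The two sockets agree outside $[t,\tau)$. Changing one into the other from left to right gives
$$|\phi(X^t)-\phi(X)|\le\sum_s|D_s\phi(X^t_{<s}+X_{>s})|,$$
where $s$ runs over $t$ and the atom times in $(t,\tau\wedge T)$. The conditional mean number of terms is at most $c_1/c_0$.

Let $Y_s$ consist of the failures after $s$ in a socket that is new at $s$, and put $\psi_s(x)=E(D_s\phi(x+Y_s))^2$. By (F1), all residual life densities lie between two fixed multiples of $f$. So the law of $X_{>s}$ given $\mathcal G_s$ has a density between $c$ and $C$ with respect to the law of $Y_s$. The Cauchy–Schwarz inequality now gives
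$$Eh_t^2\le CE\psi_t(X_{<t})+C\int_t^TE[\psi_s(X^t_{<s});\ \tau\ge s]\,ds .$$
Mecke's formula, which is (2.1) for a Poisson process, applied to the last forced atom before $s$ gives
$$c_0\int_0^sE[\psi_s(X^t_{<s});\ \tau\ge s]\,dt\le E\psi_s(X_{<s}).$$
Since $E\psi_s(X_{<s})\le CE(D_s\phi(X))^2$, this proves (2.2).

For bounded $v$, put $Z=\sum_{t\in X}v(t)/\pi_t(X-\delta_t)-\int v$. By (2.1), $EZ=0$ and $E\phi(X)Z=\int v(t)ED_t\phi(X)\,dt$. Using (2.1) twice,
$$EZ^2=\int v(t)^2E\pi_t(X)^{-1}dt+\iint v(s)v(t)\,E\Big[\frac{\pi_s(X)}{\pi_s(X+\delta_t)}-1\Big]ds\,dt .$$
The bracket is bounded, and it vanishes if $X$ has a point between $s$ and $t$. Its mean is therefore $O(e^{-c_0|s-t|})$. Thus $EZ^2\le C\|v\|^2$, and (2.3) follows by duality.

For two sockets, apply (2.2) to each with the other held fixed, and use the Efron–Stein inequality. For a thinning $Y$ of $X$, bound $\operatorname{Var}E[\phi(Y)\mid X]$ by (2.2) and Jensen's inequality. The Efron–Stein inequality bounds $E\operatorname{Var}(\phi(Y)\mid X)$ by $E\sum_{t\in X}(D_t\phi(Y\setminus\{t\}))^2$. By (2.1) this is at most $C\int E(D_t\phi(Y))^2dt$. □

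For the rest of this section, $N$ may be any sum of independent stationary sockets satisfying (F1), not necessarily with the same law. Of these, $n\ge5$ are unthinned, and any others are thinned. For a point process $Y$ and a bounded symmetric kernel $q$, write
$$\tilde Y=Y-EY,\qquad q[\tilde Y]=\iint_{s\ne t}q(s,t)\,d\tilde Y_s\,d\tilde Y_t .$$
Since $D_tq[\tilde Y]=2\int q(t,s)\,d\tilde Y_s$ has mean zero, two applications of (2.2) give
$$\operatorname{Var}q[\tilde X]\le C\|q\|^2. \tag{2.4}$$
Given a bounded statistic $\Phi$, let $\operatorname{sd}\Phi$ be the standard deviation of $\Phi(N)$, and put
$$u(t)=ED_t\Phi(N),\qquad B(s,t)=ED_sD_t\Phi(N).$$

**LEMMA 2.2.** *We have $\|B\|\le Cn^{-1}\operatorname{sd}\Phi$. If $Y$ is one of the sockets or the sum of two of them, then*
$$E[\Phi(N)\mid Y]=\int u\,d\tilde Y+\tfrac12B[\tilde Y]+R(Y),\qquad \operatorname{sd}R\le Cn^{-3/2}\operatorname{sd}\Phi .$$

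**PROOF.** Take $E\Phi(N)=0$. Let $V$ be a sum of $k$ unthinned sockets, and let $\phi$ be bounded. The functions $E[\phi(V)\mid X_i]$ all have the same mean difference $ED_t\phi(V)$, and their variances add up to at most $\operatorname{Var}\phi(V)$. By (2.3),
$$\int(ED_t\phi(V))^2dt\le Ck^{-1}E\phi(V)^2. \tag{2.5}$$
Divide the unthinned sockets outside $Y$ into three nearly equal groups. A difference operator acting on $\Phi(N)$ may be regarded as acting on any one group. Applying (2.5) to two groups in turn gives the bound on $\|B\|$. Applying it to all three gives, for $\phi(y)=E\Phi(y+N-Y)$,
$$\iiint E(D_sD_tD_v\phi(Y))^2\,ds\,dt\,dv\le Cn^{-3}E\Phi(N)^2 .$$
Now
$$D_tR=D_t\phi-u(t)-\int B(t,s)\,d\tilde Y_s,\qquad D_sD_tR=D_sD_t\phi-B(s,t).$$
Both have mean zero, and the third differences of $R$ and $\phi$ coincide. Three applications of (2.2) complete the proof. □

Suppose that the laws of the sockets depend on a real parameter $\theta$ and are differentiable in quadratic mean, with scores $S_i$. A dot denotes $d/d\theta$. Let $\mu(t)$ and $\Gamma(s,t)$ be the mean and covariance densities of $N$.

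**THEOREM 2.1.** *For every $T$ and every bounded statistic $\Phi$,*
$$\Big|\frac d{d\theta}E\Phi(N)-\langle u,\dot\mu\rangle-\tfrac12\langle B,\dot\Gamma\rangle\Big|\le Cn^{-3/2}\operatorname{sd}\Phi\sum_i\|S_i\| .$$

**PROOF.** The derivative equals $\sum_iE\{S_i\,E[\Phi(N)\mid X_i]\}$. Insert Lemma 2.2. If $\mu_i$ and $\Gamma_i$ are the mean and covariance densities of $X_i$, then $ES_i\int u\,d\tilde X_i=\langle u,\dot\mu_i\rangle$ and $ES_iB[\tilde X_i]=\langle B,\dot\Gamma_i\rangle$. These densities add over sockets, and $|ES_iR|\le\|S_i\|\operatorname{sd}R$. □

For an unthinned socket we shall use the usual formula
$$\|S_i\|^2=\int_0^TE(\dot\lambda_t^2/\lambda_t)\,dt. \tag{2.6}$$

## 3. The information in the pooled record

We return to $n$ identical sockets. The estimate $N(0,T]/(nT)$ of $\nu$ has variance $O(1/(nT))$, so the question is what can be learned beyond the mean life. Consider
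$$f_\theta=f+\theta g,\qquad \int g=\int xg(x)\,dx=0,$$
where $g$ is bounded and vanishes outside $[0,K+1]$. At $\theta=0$ the pooled record has score $S=E[\sum S_i\mid N]$ and Fisher information $I=ES^2$. By (2.6), $\|S_1\|^2\le CT\|g\|^2$.

Differentiating $(\delta-f_\theta)*(\delta+m_\theta)=\delta$ gives $\dot\kappa=(\delta+m)*(\delta+m)*g$. Substitute $m=\nu+\kappa$. Since $1*g$ and $1*1*g$ vanish outside $[0,K+1]$, we find
$$|\dot\kappa(x)-g(x)|\le C\|g\|_1e^{-cx}. \tag{3.1}$$

Put $\Lambda=n\nu$ and $\eta=\tilde N/\Lambda^{1/2}$. The spectrum of $\eta$ is
$$\sigma(\omega)=1+\int_{-\infty}^\infty\kappa(|x|)e^{i\omega x}dx .$$
Lemma 2.1, applied to linear $\phi$ for all $T$, shows that $c\le\sigma\le C$. Let $a$ be the even function with Fourier transform $\dot\sigma/\sigma^2$. It is square integrable, and it is bounded because $\dot\sigma(\sigma^{-2}-1)$ is integrable. Define
$$W_q=\tfrac12\big(q[\eta]-Eq[\eta]\big),$$
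and let $W$ be $W_q$ for $q(s,t)=a(t-s)$. This is the score of Whittle (1953). Indeed, when $\dot\sigma$ is integrable,
$$W=\frac T{4\pi}\int\frac{\dot\sigma}{\sigma^2}\,(\mathcal I-E\mathcal I)\,d\omega,$$
where $\mathcal I(\omega)=T^{-1}\iint_{s\ne t}e^{i\omega(t-s)}d\eta_s\,d\eta_t$ is the periodogram without its diagonal term.

**THEOREM 3.1.** *Let* (F1) *hold.*

(i) *For all $n$ and $T$, $I\le CT\|g\|^2$.*

(ii) *If $g$ is fixed and $n,T\to\infty$ in any manner, then*
$$E(S-W)^2=o(T),\qquad \frac IT\to\frac1{4\pi}\int_{-\infty}^\infty\Big(\frac{\dot\sigma}\sigma\Big)^2d\omega .$$

(iii) *If $n,T\to\infty$ and $g$ varies so that $\|g\|_1$ is bounded and $\|g\|\to\infty$, then $I\sim T\|g\|^2$.*

**PROOF.** For $n<5$, (i) follows from $I\le n\|S_1\|^2$. Let $n\ge5$. Let $\Sigma$ be the covariance operator of $\eta$ on $L^2(0,T]$, and put $k(s,t)=\dot\kappa(|t-s|)$. We identify kernels with Hilbert–Schmidt operators.

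For bounded symmetric $q$, put
$$U=\Lambda^{-1}\sum_{i<j}\iint q\,d\tilde X_i\,d\tilde X_j .$$
The difference $W_q-U$ is a sum of independent terms, one for each socket. It is orthogonal to $U$, and its variance is $O(\|q\|^2/n)$ by (2.4). Hence
$$EW_q^2=\tfrac12\langle q,\Sigma q\Sigma\rangle+O(\|q\|^2/n). \tag{3.2}$$
Let $\operatorname{sd}\Phi=1$. Theorem 2.1, and Lemma 2.2 with $Y=X_1+X_2$, give respectively
$$E\Phi S=\tfrac12n\nu\langle B,k\rangle+O(n^{-1/2}\|S_1\|),$$
$$E\Phi U=\tfrac12(n-1)\nu\langle B,\Sigma q\Sigma\rangle+O(n^{-1/2}\|q\|).$$
Here $\|B\|\le C/n$. Since $S-W_q$ is a centered function of $N$, taking the supremum over bounded $\Phi$ yields
$$\|S-W_q\|\le C\|\Sigma q\Sigma-k\|+Cn^{-1/2}(\|q\|+\|S_1\|). \tag{3.3}$$
The choice $q=0$ proves (i).

For (ii), let $P$ be the projection of $L^2(\mathbb R)$ onto $L^2(0,T]$. If $L$ is convolution with $h\in L^2(\mathbb R)$, then
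$$\|PL-PLP\|^2=\int\min(|x|,T)h(x)^2dx=o(T).$$
Take $q(s,t)=a(t-s)$. Apply this relation with $h=a$ and with $h=\kappa(|\cdot|)$ to remove the two inner projections from $\Sigma q\Sigma$. The product of the three Fourier multipliers is $\dot\sigma$, so $\|\Sigma q\Sigma-k\|=o(T^{1/2})$. By Parseval's identity, $\langle q,k\rangle/T\to(2\pi)^{-1}\int(\dot\sigma/\sigma)^2$. Now use (3.2) and (3.3).

For (iii), take $q=k$. By (3.1), $\|k\|^2\sim2T\|g\|^2$, and the operator norm of $k$ is bounded. Also, $\Sigma$ differs from the identity by a kernel of norm $O(T^{1/2})$. Thus $\|\Sigma k\Sigma-k\|=O(T^{1/2})$, and (3.2) and (3.3) apply again. □

## 4. Smoothing of the sample covariance

Let the window $w$ be a symmetric probability density, twice continuously differentiable on $\mathbb R$ and zero outside $[-1,1]$. Put $w_b(x)=w(x/b)/b$. We need the conditions

(F2) $\quad|r'|\le A$ and $|r''|\le A$ on $[0,K+1]$;

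(B1) $\quad T^{-a_1}\le b\le T^{-a_0}$ for fixed $0<a_0<a_1<1/3$.

Let $T'=\lfloor T-K-1\rfloor$, $\hat\Lambda=N(0,T]/T$ and $d\hat\eta=(dN-\hat\Lambda\,dt)/\hat\Lambda^{1/2}$. Define
$$\hat\kappa(x)=\frac1{T'}\int_0^{T'}\!\!\int w_b(t-s-x)\,d\hat\eta_t\,d\hat\eta_s,\qquad b\le x\le K,$$
and put $\hat\kappa(x)=\hat\kappa(b)$ for $x<b$. We estimate $r$ by solving a Volterra equation for $\hat f$:
$$\hat m=\hat\Lambda/n+\hat\kappa,\qquad \hat f+\hat m*\hat f=\hat m,\qquad \hat F=1*\hat f,\qquad \hat r=\hat f/(1-\hat F). \tag{4.1}$$

For bounded $h$ vanishing outside $(0,K+1]$, put
$$Y_j(h)=\int_{j-1}^j\int h(t-s)\,d\eta_t\,d\eta_s ,$$
so that $EY_j(h)=\int h\kappa$. Let $v_n=1+\kappa/\Lambda$. This is a convex combination of $1$ and $m/\nu$, so $c\le v_n\le C$.

**LEMMA 4.1.** *The following hold uniformly in $n\ge1$, for each $p\ge2$.*

(i) $\|Y_j(h)\|_p\le C_p\|h\|_\infty$.

(ii) *For $M>0$ there is a variable $Y_j^*(h)$ with the same law as $Y_j(h)$, depending only on the Poisson atoms in $(j-1-M,\,j+K+1]$, such that $\|Y_j(h)-Y_j^*(h)\|_p\le C_p\|h\|_\infty e^{-cM/p}$.*

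(iii) $\operatorname{Cov}(Y_j(h),Y_l(h'))=1_{\{j=l\}}\int hh'v_n+O(\|h\|_1\|h'\|_1)$.

**PROOF.** Write $Y_j(h)=\Lambda^{-1}\sum_{i,i'}H(\tilde X_i,\tilde X_{i'})$, with $H$ bilinear. Each term has $L^p$ norm at most $C_p\|h\|_\infty$, because the sockets are dominated by Poisson processes. Bound the sum over $i=i'$ by Minkowski's inequality. The other terms form a degenerate $U$-statistic. Two applications of Burkholder's inequality bound its norm by $C_pn$ times the norm of one term. This proves (i).

For (ii), restart every socket in equilibrium at time $\max(j-1-M,0)$, using the same atoms. A restarted socket agrees with the original after time $j-1$, except with probability at most $e^{-c_0M}$. Repeat the proof of (i) for the difference.

For (iii), the sums over $i=i'$ and $i\ne i'$ are uncorrelated. Expand each covariance as an integral over $(s,t,s',t')$, according to which variables coincide. Since $s<t$ and $s'<t'$, the only double coincidence is $s=s'$, $t=t'$. It contributes
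$$1_{\{j=l\}}\int hh'\Big(\frac{m}{n\nu}+\frac{n-1}n\Big)=1_{\{j=l\}}\int hh'v_n .$$
Every other term has a bounded density in at least three free variables and is $O(\|h\|_1\|h'\|_1)$. □

By (i) and (ii), the covariances decay exponentially in $|j-l|$. Therefore
$$\operatorname{Var}\Big(\frac1{T'}\sum_{j\le T'}Y_j(h)\Big)\le C\|h\|_\infty^2/T. \tag{4.2}$$

Let $\beta_T=(2\log(K/b))^{1/2}$ and $\alpha_T=\beta_T+\beta_T^{-1}\log\{\|w'\|/(2\pi\|w\|)\}$. Define
$$s(x)=\frac{\|w\|}{\bar F(x)}\Big(\frac{v_n(x)}{Tb}\Big)^{1/2},$$
and let $\hat s(x)$ be the same expression with $1-\hat F$ and $1+\hat\kappa/\hat\Lambda$ in place of $\bar F$ and $v_n$.

**THEOREM 4.1.** *Let* (B1) *hold and $T\to\infty$. Uniformly in $n\ge1$ and in $F$ satisfying* (F1) *and* (F2),
$$\sup_{b\le x\le K}|\hat r(x)-r(x)|=O_P\big((\log T/(Tb))^{1/2}+b^2\big).$$
*If also $Tb^5\log T\to0$, then, with the same uniformity,*
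$$P\Big\{\beta_T\Big(\sup_{b\le x\le K}\frac{|\hat r(x)-r(x)|}{\hat s(x)}-\alpha_T\Big)\le z\Big\}\to e^{-2e^{-z}}. \tag{4.3}$$

**PROOF.** Let $\tilde\kappa$ be $\hat\kappa$ with $\eta$ in place of $\hat\eta$, and put $e_1=\tilde\kappa-E\tilde\kappa$. We first prove the limit law for the standardized version of $e_1$,
$$\xi(x)=T'^{-1/2}\sum_{j\le T'}\{Y_j(h_x)-EY_j(h_x)\},\qquad h_x=\frac{b^{1/2}w_b(\cdot-x)}{\|w\|\,v_n(x)^{1/2}} .$$
Here $\|h_x\|_\infty\le Cb^{-1/2}$ and $\|h_x\|_1\le Cb^{1/2}$. By (F2) and the renewal equation, $m$ has two bounded derivatives on $[0,K+1]$. Thus
$$\int h_xh_yv_n=\rho((x-y)/b)+O(b),\qquad \rho(t)=\|w\|^{-2}\int w(v)w(v+t)\,dv .$$
Let $\zeta$ be a centered stationary Gaussian process with covariance $\rho$. By Bickel and Rosenblatt (1973, Appendix A), $\beta_T(\sup_{[1,K/b]}|\zeta|-\alpha_T)$ has the limit law in (4.3).

We use the following comparison. Let $Z_l$ be independent centered vectors in $\mathbb R^d$. Let $Z$ be centered Gaussian, with covariances within $\Delta$ of those of $\sum Z_l$. For $0<\varepsilon<1$ and all $y$,
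$$P\Big(\Big|\sum Z_l\Big|_\infty\le y\Big)\le P(|Z|_\infty\le y+\varepsilon)+\frac{C\log^5(2d)}{\varepsilon^3}\Big(\Delta+\sum E|Z_l|_\infty^3\Big), \tag{4.4}$$
and the same holds with $\sum Z_l$ and $Z$ interchanged. To see this, follow Chernozhukov, Chetverikov and Kato (2013) and compose a smooth step of width $\varepsilon/2$ with $\beta^{-1}\log\sum_k(e^{\beta y_k}+e^{-\beta y_k})$, where $\beta=2\varepsilon^{-1}\log 2d$. The absolute partial derivatives of the composition of order $i=2,3$ sum to at most $C\beta^i$. Lindeberg's replacement gives the third-moment term, and Gaussian interpolation gives the term $\Delta$.

Restrict $x$ to a grid of mesh $T^{-3}$. The derivatives of $\xi(x)$ and $\zeta(x/b)$ have mean square $O(b^{-3})$, so this changes either supremum by $O_P(T^{-1})$. Replace $Y_j$ by $Y_j^*$ with $M=\log^2T$. The error is smaller than every power of $T^{-1}$. Divide the indices into alternate long and short blocks, of lengths $L=\lceil T^\iota\rceil$ and $\lceil M+K+3\rceil$, where $\iota>0$ is small.

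By Lemma 4.1 and Rosenthal's inequality, the contribution of the short blocks to $\xi(x)$ has $L^p$ norm at most
$$C_p\{(M/L)^{1/2}+T^{1/p}M(Tb)^{-1/2}\}.$$
Taking $p$ large shows that its maximum over the grid is $O_P(T^{-c})$. The long blocks give independent vectors $Z_l$. Compare their sum with the values of $\zeta(x/b)$ on the grid. Lemma 4.1 gives
$$\Delta=O(bM+M/L),\qquad \sum E|Z_l|^3_\infty=O\big(T^{3\iota}(Tb^3)^{-1/2}\big).$$
Both are $O(T^{-c})$ by (B1), if $\iota$ is small enough. Taking $\varepsilon=1/\log T$ in (4.4) proves the limit law for $\sup|\xi|$. In particular, $\|e_1\|_\infty=O_P((\log T/(Tb))^{1/2})$.

We now pass to $\hat r$. We have $d\hat\eta=(\Lambda/\hat\Lambda)^{1/2}(d\eta-\bar\eta\,dt)$, where $\bar\eta=\eta(0,T]/T$. Both $\bar\eta$ and $\hat\Lambda/\Lambda-1$ are $O_P(T^{-1/2})$. By the Cauchy–Schwarz inequality, the terms of $\hat\kappa$ containing $\bar\eta$ are uniformly $O_P(T^{-1}b^{-1/2})$. Thus $\|\hat\kappa-\tilde\kappa\|_\infty=O_P(T^{-1/2})$. Put $e=\hat m-m$. Then $e-e_1$ is uniformly $O_P(b^2+T^{-1/2})$ on $[b,K]$ and $O_P(b)$ on $[0,b]$.

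By (4.2), $\|1*e_1\|=O_P(T^{-1/2})$ on $[0,K]$. Since $\|1*e_1\|_\infty^2\le2\|1*e_1\|\,\|e_1\|$, we obtain
$$\|1*e\|_\infty=O_P(\epsilon_T),\qquad \epsilon_T=b^2+T^{-1/2}b^{-1/3}.$$
The renewal equations for $f$ and $\hat f$ give
$$\hat f-f=(\delta-f)*(\delta-\hat f)*e. \tag{4.5}$$
As $\|e\|_1\to0$ in probability, (4.5) implies first that $\|\hat f-f\|_\infty=O_P(\|e\|_\infty)$, and then that
$$\hat f-f=e-(2f-f*f)*e+O_P(\|e\|_1\|e\|_\infty).$$
The last term is $O_P(\epsilon_T)$. So is the middle term, on integration by parts, and so is $\hat F-F$. Therefore, uniformly on $[b,K]$,
$$\bar F(x)(\hat r(x)-r(x))=e_1(x)+O_P(\epsilon_T).$$
This gives the rate. If $Tb^5\log T\to0$, then $\epsilon_T(Tb\log T)^{1/2}\to0$. Finally $\hat s/s=1+O_P(T^{-c})$ uniformly, and (4.3) follows. □

A confidence band on $[b,K]$ with asymptotic level $p$ is therefore
$$\hat r(x)\pm\hat s(x)\Big(\alpha_T+\frac z{\beta_T}\Big),\qquad z=-\log(-\tfrac12\log p). \tag{4.6}$$

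When $n\to\infty$, the variance $s(x)^2$ is asymptotically the Cramér–Rao bound for the smoothed failure rate $r^*(x)=\int w_b(x-v)r(v)\,dv$. Indeed, fix $0<x\le K$ and take $g=w_b(\cdot-x)-g_0$, where $g_0$ is a fixed bounded density on $[0,K+1]$ with mean $x$. Then $\dot r^*(x)\sim\|w\|^2/(b\bar F(x))$, while Theorem 3.1(iii) gives $I\sim T\|w\|^2/b$. Hence $\dot r^*(x)^2/I\sim s(x)^2$.

The choice $b=(\log T/T)^{1/5}$ gives a uniform error $O_P((\log T/T)^{2/5})$. No number of sockets improves this rate.

**THEOREM 4.2.** *Let $0<K_0<K$. There is a $c>0$ such that, for all large $T$, all $n\ge1$ and every estimate $\check r$,*
$$\sup_FP\Big\{\sup_{K_0\le x\le K}|\check r(x)-r(x)|\ge c(\log T/T)^{2/5}\Big\}\ge\tfrac12,$$
*where $F$ ranges over the laws satisfying* (F1) *and* (F2).

**PROOF.** Let $h=(\log T/T)^{1/5}$. Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=\int x\psi(x)\,dx=0$. Choose $J\asymp1/h$ points $x_k\in[K_0,K]$ at least $2h$ apart, and put
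$$f_k(x)=e^{-x}+\varepsilon h^2\psi((x-x_k)/h).$$
For small $\varepsilon$ these densities satisfy (F1) and (F2), and each has mean one. The function $r_k-1$ vanishes for $|x-x_k|\ge h$, is $O(\varepsilon h^2)$, and exceeds $\varepsilon h^2/2$ at $x_k$.

We compare $N$ with a Poisson process of rate $n$ through its compensator, in the manner of Brown (1983). Under $f_k$, the intensity $\lambda_t^N$ of $N$ in its own history is a conditional expectation of $\sum_ir_k(\text{age}_i)$. It has mean $n$ and variance at most $Cn\varepsilon^2h^5$. The Kullback–Leibler divergence from the Poisson law is thus
$$\int_0^TE\Big[\lambda^N_t\log\frac{\lambda^N_t}n-\lambda^N_t+n\Big]dt\le\frac1n\int_0^T\operatorname{Var}\lambda_t^N\,dt\le C\varepsilon^2\log T .$$
For small $\varepsilon$ this is at most $\frac14\log J$. Fano's inequality completes the proof. □

## 5. An unknown number of sockets

In this section $F$ is fixed, and constants may depend on it. The mean and covariance of $N$ determine $\Lambda$ and $\kappa$, but they do not separate $n$ from $\nu$. We therefore turn to third moments.

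At three points with successive gaps $x$ and $y$, a socket has factorial moment density $\nu m(x)m(y)$. The third factorial cumulant density of $N$ is consequently
$$\Lambda\{\kappa(x)\kappa(y)-\nu\kappa(x+y)\}.$$
Put $G=1*\kappa$. Integration over $(0,h]^3$ gives $\nu Q_1(h)=Q_2(h)$, where
$$Q_1(h)=\int_0^h(2v-h)G(v)\,dv,$$
$$Q_2(h)=G*G(h)-\tfrac16\big\{\Lambda^{1/2}E\eta(0,h]^3-3E\eta(0,h]^2+2h\big\}.$$
Estimate $G(x)$ by $T'^{-1}\int_0^{T'}\hat\eta(s,s+x]\,d\hat\eta_s$, the moments $E\eta(0,h]^k$ by $T'^{-1}\sum_{j\le T'}\hat\eta(j,j+h]^k$, and $\Lambda$ by $\hat\Lambda$. This defines $\hat Q_1$ and $\hat Q_2$ without reference to $n$. Put
$$\tilde\nu=\int_0^K\hat Q_1\hat Q_2\Big/\int_0^K\hat Q_1^2 .$$
Let $\tilde n$ be the positive integer nearest to $\hat\Lambda/\tilde\nu$, and let $\tilde r$ be the estimate (4.1) with $\tilde n$ in place of $n$.

**THEOREM 5.1.** *Let* (F1) *and* (F2) *hold, and let $r$ be nonconstant on $[0,K]$. If $T/n\to\infty$, then*
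$$\tilde n/n-1=O_P\big((n/T)^{1/2}\big),$$
*and, for $b=(\log T/T)^{1/5}$,*
$$\sup_{b\le x\le K}|\tilde r(x)-r(x)|=O_P\big((\log T/T)^{2/5}+(n/T)^{1/2}\big).$$
*If $T/n^3\to\infty$, then $P(\tilde n=n)\to1$. In that case the band* (4.6), *with a bandwidth as required for* (4.3), *remains valid with $\tilde n$ in place of $n$.*

**PROOF.** By (4.2), the estimate of $G$ formed with $\eta$ has error $O_P(T^{-1/2})$ in $L^2[0,K]$. The same is true of the sample moments. Indeed, $\eta(j,j+h]$ has moments of every order bounded uniformly in $n$, and the restart in Lemma 4.1 changes it by $O(e^{-cM/p})$ in $L^p$. Its powers therefore have summable covariances. Replacing $\eta$ by $\hat\eta$ adds errors of order $T^{-1/2}$. Hence
$$\|\hat Q_1-Q_1\|=O_P(T^{-1/2}),\qquad\|\hat Q_2-Q_2\|=O_P\big((n/T)^{1/2}\big).$$
Now $Q_1''(h)=h\kappa(h)$. If $\kappa$ vanished on $[0,K]$, the renewal equation would make $r$ constant there. Thus $\|Q_1\|>0$, and $\tilde\nu-\nu=O_P((n/T)^{1/2})$.

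Rounding at most doubles the distance from the integer $n$, so the assertions about $\tilde n$ follow. Replacing $n$ by $\tilde n$ shifts $\hat m$ by a constant that is $O_P((n/T)^{1/2})$. By the identity (4.5), applied to the two versions of $\hat m$, it changes $\hat r$ by the same order. □

We now show that no other statistic does better. We need one more restriction on $F$:

(F3) $\quad r(x)=\gamma+O(e^{-c_2x})$ for some $c_2>0$.

**LEMMA 5.1.** *Let* (F1) *and* (F3) *hold. If $\varepsilon=|\alpha|+|\beta|$ is small enough, then $m_1=(1+\alpha)m+\beta$ is the renewal density of a life density $f_1$. This density satisfies* (F1) *with constant $2A$ and a possibly different $\gamma$. The derivatives of $\log f_1(x)$ in $\alpha$ and $\beta$ are at most $C(1+x)$ in absolute value.*

**PROOF.** Define $f_1$ by $(\delta+m_1)*f_1=m_1$. Convolution with $\delta-f$ gives
$$(\delta+h)*f_1=f+h,\qquad h=\alpha f+\beta\bar F. \tag{5.1}$$
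By (F3), $e^{\gamma x}h(x)=k_0+k(x)$, with $k_0=O(\varepsilon)$ and $k(x)=O(\varepsilon e^{-c_2x})$. Likewise $g(x)=e^{\gamma x}(f+h)(x)$ is a constant plus $O(e^{-c_2x})$. By the intermediate value theorem there is a real $z=O(\varepsilon)$ such that
$$z+k_0+z\int_0^\infty e^{-zv}k(v)\,dv=0 .$$
Put $l(x)=k(x)-z\int_x^\infty e^{-z(v-x)}k(v)\,dv$, which is $O(\varepsilon e^{-c_2x})$. Taking Laplace transforms verifies that
$$\delta+k_0+k=(\delta-z)*(\delta+l),$$
where $k_0$ and $z$ stand for constant functions. The convolution inverse of $\delta-z$ is $\delta+ze^{z\,\cdot}$. So, with $y(x)=e^{\gamma x}f_1(x)$, equation (5.1) becomes
$$(\delta+l)*y=g+ze^{z\,\cdot}*g=e^{zx}\{g(x)+O(\varepsilon)\},$$
uniformly in $x$. Since $\int e^{-zx}|l(x)|\,dx=O(\varepsilon)$, the Neumann series gives
$$e^{(\gamma-z)x}f_1(x)=e^{\gamma x}f(x)+O(\varepsilon).$$
This proves positivity and the bounds in (F1). The Laplace transform of $m_1$ diverges at zero, so $\int f_1=1$.

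Finally, $\dot f_1=(\delta-f_1)*(\delta-f_1)*\dot m_1$, and $\dot m_1$ is a combination of $m_1$ and $1$ with bounded coefficients. So $\dot f_1$ is such a combination of $(\delta-f_1)*f_1$ and $(\delta-f_1)*\bar F_1$. By (F1), both are $O((1+x)f_1(x))$. □

Write $P_{n,F}$ for the law of the pooled record on $(0,T]$.

**THEOREM 5.2.** *Let* (F1) *and* (F3) *hold, with $n\ge5$. There are constants $c,C>0$ such that, for each integer $1\le j\le cn$, some life distribution $F_*$ satisfies*
$$\|P_{n,F}-P_{n+j,F_*}\|_{TV}\le Cj\,(T/n^3)^{1/2}\quad\text{for all }T. \tag{5.2}$$
*The law $F_*$ satisfies* (F1), *and* (F2) *if $F$ does, with constants free of $n$ and $j$. Its failure rate obeys*
$$r_*(x)-r(x)=-\frac{j\nu}{n+j}\,(1+O(x)),\qquad0\le x\le K. \tag{5.3}$$

**PROOF.** Put $\nu_*=n\nu/(n+j)$. By Lemma 5.1 there is a law $F_*$ with renewal density $\nu_*+\kappa$. This differs from $m$ by the constant $-j\nu/(n+j)$. The smoothness of $F_*$ follows from the renewal equation, and (5.3) follows from the identity (4.5) for $f_*$ and $f$.

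We join the two systems by a path along which the first two moments are constant. For $0\le\theta\le1$, take $j$ sockets with life distribution $F_*$, thinned with retention probability $\theta$. Add $n$ unthinned sockets with renewal density $\nu_\theta+a_\theta\kappa$, where
$$n\nu_\theta+j\theta\nu_*=n\nu,\qquad n\nu_\theta a_\theta+j\theta^2\nu_*=n\nu .$$
The quantities $\nu_\theta-\nu$ and $a_\theta-1$, and their derivatives, are $O(j/n)$. So Lemma 5.1 provides these sockets. The pooled record has law $P_{n,F}$ at $\theta=0$ and law $P_{n+j,F_*}$ at $\theta=1$. For every $\theta$, its mean density is $n\nu$ and its covariance density is $n\nu\kappa(|t-s|)$. Thus $\dot\mu=0$ and $\dot\Gamma=0$.

For an unthinned socket, Lemma 5.1 gives $|\dot r(x)|+|\dot r_0(x)|\le C(j/n)(1+x)$. Ages have exponential tails, so (2.6) gives $\|S_i\|\le C(j/n)T^{1/2}$. For a thinned socket, the score is a conditional expectation of the score of the retention indicators. Hence $\|S_i\|^2\le\nu_*T/\{\theta(1-\theta)\}$. For $0\le\Phi\le1$, Theorem 2.1 now yields
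$$\Big|\frac d{d\theta}E\Phi(N)\Big|\le\frac{Cj\,T^{1/2}}{n^{3/2}\{\theta(1-\theta)\}^{1/2}} .$$
Integration over $0<\theta<1$ proves (5.2). □

Suppose now that $T\to\infty$ and $T/n^3\to0$. Taking $j=1$ shows that no test can asymptotically tell $n$ sockets from $n+1$ better than by chance. Next take $j=\lfloor c\min\{n,(n^3/T)^{1/2}\}\rfloor$, with $c$ so small that the distance in (5.2) is at most $\frac12$. Then every estimate of $r$ on $[b,K]$ has, under one of the two systems and with probability at least $\frac14$, a uniform error of order at least
$$\min\{1,(n/T)^{1/2}\}.$$
The same holds for the relative error of every estimate of $n$.

Thus neither $r$ nor $n$ can be estimated consistently when $T/n\to0$, and the rates of Theorem 5.1 are optimal when $n\ll T\ll n^3$. Moreover, for $T\ll n^3$ this lower bound is of larger order than $T^{-1/3}$, whereas the band (4.6) has width $o_P(T^{-1/3})$. With $n$ unknown, bands of that width are therefore available when $T/n^3\to\infty$, and cannot be valid for both systems, at any level above $\frac34$, when $T/n^3\to0$.
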